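# A Limit Law for the Error of the Perturbed Double Inertial Halpern Method on Oscillating Quasi-Nonexpansive Mappings of the Real Line

Claude

*Autonomous unpublished manuscript*

**Abstract** Wangkeeree et al. tested their perturbed double inertial Halpern method on the quasi-nonexpansive mapping $Tu=\frac u2\cos\frac1u$. We determine the first-order error of the method for this mapping and for a class of mappings $Tu=u\,g(1/u)$ with $g$ periodic and $|g|\le\frac12$. We assume a nonzero anchor $\bar u$, weights with $\alpha_{n+1}/\alpha_n\to1$ and $\sum\alpha_n^{9/8}<\infty$, relaxation parameters converging in $(0,\frac23)$, inertial terms clipped at a level $o(\alpha_n^{4/3})$, and perturbations $o(\alpha_n)$. We prove that most orbits started at a late index, at the natural scale, obey a statistical law, although the iteration is deterministic. The sequence $u_n/(\bar u\alpha_n)$ is distributed like an explicit random series, which depends on neither the inertia nor the perturbations. For the cosine mapping, the law holds for a set of initial points of positive measure, and it can fail on an open set. If uniform noise of amplitude $\ell_n=o(\alpha_n)$ is added, the law holds almost surely for all data exactly when $\limsup\ell_n/\alpha_n^3=\infty$. As an application, an inertial and a non-inertial run with independent noise of this size each have the smaller error half of the time.

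**MSC:** 47H09, 47J26, 37E05, 37C60, 11K06

**Keywords:** Halpern iteration; quasi-nonexpansive mappings; inertial terms; perturbations; uniform distribution; perpetuities

## 1. INTRODUCTION

Let $\mathbb H$ be a real Hilbert space and let $F(T)$ be the fixed point set of $T:\mathbb H\to\mathbb H$. Recall that $T$ is

i. nonexpansive if $\|Tu-Tv\|\le\|u-v\|$ for all $u,v\in\mathbb H$;

ii. quasi-nonexpansive if $F(T)\ne\emptyset$ and this inequality holds whenever $v\in F(T)$.

The usual example separating the two classes is Dotson's mapping $Tu=\frac u2\sin\frac1u$ on $\mathbb R$ [7]. It belongs to the family

$$Tu=u\,g(1/u)\quad(u\ne0),\qquad T0=0,\tag{1.1}$$

where $g$ is a nonconstant periodic $C^2$ function with $|g|\le\frac12$.

**Remark 1.1.** Such a mapping is continuous and satisfies $|Tu|\le|u|/2$, so $F(T)=\{0\}$. Its derivative is unbounded near $0$. Thus $T$ moves every point towards the fixed point while it pulls most nearby points apart.

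In 1967, Halpern [11] introduced the anchored iteration
$$u_{n+1}=\alpha_n\bar u+(1-\alpha_n)Tu_n .$$
In 2021, Lieder [14] obtained its sharp worst-case residual bound for nonexpansive mappings with harmonic weights. In 2026, Barros, Guigues, Behling and Santos [1] treated quasi-nonexpansive operators satisfying a decrease condition and a Hölder error bound of exponent $\gamma$. They proved $\operatorname{dist}(u_n,F(T))=O(\alpha_n^{\gamma/(2-\gamma)})$, which is $O(\alpha_n)$ under a linear error bound.

In 2025, building on [6, 8], Wangkeeree, Wangkeeree, Belay, Ungchittrakool, Thammasiri and Preechasilp [16] proposed the method

$$\begin{cases}v_n=u_n+\theta_n(u_n-u_{n-1})+\epsilon_n,\\ w_n=u_n+\phi_n(u_n-u_{n-1})+\rho_n,\\ z_n=(1-\lambda_n)v_n+\lambda_nTw_n+\sigma_n,\\ u_{n+1}=\alpha_n\bar u+(1-\alpha_n)Tz_n+\eta_n\end{cases}\tag{1.2}$$

for quasi-nonexpansive $T$. Here $0\le\theta_n,\phi_n\le\min\{\beta,\zeta_n/\|u_n-u_{n-1}\|\}$, and $\zeta_n$ and the four perturbations are $o(\alpha_n)$. They ran it on (1.1) with $g=\frac12\cos$. They reported a decreasing error, and faster convergence both with inertia and without perturbations [16, Example 4.1 and Remark 4.2].

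On this example all these variants have error $O(\alpha_n)$, and upper bounds cannot rank them (see [17] on comparisons made through upper bounds). This leads to the following question.

**Question 1.1.** *For the mappings (1.1), what is the exact asymptotic behaviour of $u_n/\alpha_n$? Does it depend on the inertia or on the perturbations?*

We answer it under conditions (C1)–(C5) of Section 3, with $\theta_n$ and $\phi_n$ prescribed fractions of their upper bound. The conditions cover the control sequences of [16, Example 4.1], and they allow all weights $\alpha_n\sim cn^{-p}$ with $\frac89<p\le1$. Put $\lambda=\lim\lambda_n$, and let $\mu$ be the law of

$$X=1+A^{(1)}+A^{(1)}A^{(2)}+\cdots,\qquad A^{(i)}=g(\Theta_i')\big(1-\lambda+\lambda g(\Theta_i)\big),\tag{1.3}$$

where all the $\Theta_i,\Theta_i'$ are independent uniform angles. We prove the following.

- If the method is started at a late index $k$, then $u_n/(\bar u\alpha_n)$ has distribution $\mu$ for most $u_k$ in any subinterval of the attracting range that is much longer than $\alpha_k^3$ (Theorem 3.4). No randomness is added to the iteration.
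- If $g(0)>0$, the same conclusion holds for a set of initial points $u_1$ of positive measure (Corollary 3.5). It can fail on an open set (Example 4.2).
- Uniform noise of amplitude $\ell_n=o(\alpha_n)$ forces the law $\mu$ for all anchors, initial points and deterministic perturbations if and only if $\limsup\ell_n/\alpha_n^3=\infty$ (Corollary 3.6).
- Two runs with independent noise of this size each have the smaller error half of the time, whatever their inertial parameters. There is also a deterministic version (Theorem 5.1 and Remark 5.2).

We know of no earlier limit law of this kind for Halpern's iteration. The closest results come from dynamics, because in the variable $1/u$ the mapping (1.1) resembles a circle map with critical points and expansion of order $1/\alpha_n$.

Lian and Stenlund [13] and Blumenthal and Yang [4] studied such circle maps with a fixed large expansion $L$ and fresh noise at every step. Their noise scale $L^{-1}$ corresponds to our $\alpha_n^3$, and our trapping argument adapts [4, Proposition 2]. Blumenthal [3] proved a strong law without noise for compositions of area-preserving standard maps whose expansion grows like a high power of $n$.

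In our setting there is no invariant volume. Moreover, the non-expanding regions have relative size of order $\alpha_n$, so Halpern's condition $\sum\alpha_n=\infty$ prevents us from discarding the orbits that visit them. We follow these orbits through the critical points, and use an exponential sum estimate to show that few critical values are again close to critical points. The weights in our proof are modelled on the growth lemmas of [5]. The idea of following a critical orbit until expansion is recovered is taken from [2].

Section 2 collects the tools. Section 3 states the algorithm and proves the limit law. Section 4 works out the example of [16], Section 5 compares variants of the method, and Section 6 concludes.

## 2. PRELIMINARIES

We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Lebesgue measure is denoted by $|\cdot|$. A bounded sequence $\{x_n\}$ *has distribution* $\mu$ if $\frac1M\sum_{n\le M}\Psi(x_n)\to\int\Psi\,d\mu$ for every continuous $\Psi$.

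We call $g\in C^2(\mathbb R)$ *admissible* if it is $2\pi$-periodic, $|g|\le\frac12$, and $g(y)g''(y)\ne0$ whenever $g'(y)=0$. The zeros of $g'$ then form finitely many classes modulo $2\pi$. Both $\frac12\cos$ and $\frac12\sin$ are admissible.

Series of the form (1.3) are known as perpetuities [15].

**Lemma 2.1.** *Let $g$ be admissible, $0<\lambda<\frac23$ and $q=\frac12(1-\frac\lambda2)$. Then (1.3) converges, $|X-1|\le q/(1-q)<1$, and $\mu$ is absolutely continuous.*

*Proof.* The first two claims follow from $|A^{(i)}|\le q<\frac12$. Next, $X-1$ is the product of $g(\Theta_1')$ and an independent positive random variable. The variable $g(\Theta_1')$ has a density because $g'$ has finitely many zeros in a period. ∎

**Lemma 2.2.** *Let $K>1$ be fixed and $N\ge1$. Suppose that $\varphi$ is $C^2$ on an interval of length at most $KN$, with $1/(KN)\le|\varphi''|\le K/N$. Then $O(N^{2/3})$ integers $l$ in this interval satisfy $\operatorname{dist}(\varphi(l),\mathbb Z)\le KN^{-1/3}$.*

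*Proof.* This is classical. Van der Corput's second derivative test [9, Theorem 2.2] gives $|\sum_le^{2\pi ir\varphi(l)}|\lesssim(rN)^{1/2}$ for integers $r\ge1$. By the Erdős–Turán inequality [12, Chapter 2, Theorem 2.5], the number in question is
$$\lesssim N^{2/3}+\frac NM+\sum_{r\le M}\frac{(rN)^{1/2}}r$$
for every integer $M\ge1$. Take $M=\lceil N^{1/3}\rceil$. ∎

**Lemma 2.3.** [10, Theorem 2.18] *If $\{\xi_n\}$ is a uniformly bounded martingale difference sequence, then $\frac1M\sum_{n\le M}\xi_n\to0$ almost surely.*

**Lemma 2.4.** *Let $T$ be given by (1.1) with $g$ admissible, and fix $K>1$. Let $f(t)=\kappa_0t+\kappa_1Tt$, where $|\kappa_0|\le1$ and $1/K\le\kappa_1\le1$. Put $\mathcal C=\{t>0:f'(t)=0\}$ and $d(t)=N^3\operatorname{dist}(t,\mathcal C)$. For large $N$, the following hold on $[1/(KN),K/N]$, with constants depending only on $g$ and $K$.*

(a) *$|f''|\lesssim N^3$ and $|f'|\asymp d\lesssim N$.*

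(b) *Distinct points of $\mathcal C$ are at distance $\gtrsim N^{-2}$.*

(c) *There is an injective assignment of a zero $y^*$ of $g'$ to each $t^*\in\mathcal C$ such that $1/t^*=y^*+O(1/N)$ and*
$$Tt^*=g(y^*)t^*+O(N^{-3})=g(y^*)/y^*+O(N^{-3}).$$

*Proof.* With $y=1/t\asymp N$, we have $f''(t)=\kappa_1y^3g''(y)$ and
$$f'(t)=-\kappa_1y\,\tilde g(y),\qquad \tilde g(y)=g'(y)-\frac{g(y)+\kappa_0/\kappa_1}{y}.$$
The function $\tilde g$ differs from $g'$ by $O(1/N)$ in the $C^1$ norm, and the zeros of $g'$ are simple. Hence $\tilde g$ has exactly one zero within $O(1/N)$ of each zero of $g'$, and no others. Moreover, $|\tilde g|$ is comparable to the distance to its zeros. Distances in $y$ are comparable to $N^2$ times distances in $t$, which gives (a) and (b). For (c), use $t^*=1/y^*+O(N^{-3})$ and $g(1/t^*)=g(y^*)+O(N^{-2})$. ∎

## 3. MAIN RESULTS

We work under the following assumptions.

**Conditions**

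- (C1) $T$ is given by (1.1) with $g$ admissible, and $\bar u>0$.
- (C2) $\alpha_n\in(0,1)$, $\alpha_{n+1}/\alpha_n\to1$ and $\sum\alpha_n^{9/8}<\infty$.
- (C3) $\beta\in(0,1)$, $\zeta_n>0$ and $\zeta_n=o(\alpha_n^{4/3})$.
- (C4) $\lambda_n\in(0,1)$ and $\lambda_n\to\lambda\in(0,\frac23)$.
- (C5) $\epsilon_n,\rho_n,\sigma_n,\eta_n$ are prescribed numbers of modulus at most $e_n$, where $e_n=o(\alpha_n)$.

The case $\bar u<0$ reduces to (C1) on replacing $u$ by $-u$ and $g(y)$ by $g(-y)$.

**Algorithm 3.1**

*Initialization:* Prescribe $a_n,b_n\in[0,1]$, a starting index $k\ge1$, and $u_{k-1},u_k\in\mathbb R$. For $n\ge k$, do the following.

*Step 1:* Put $D_n=\max\{-\zeta_n,\min\{\zeta_n,\beta(u_n-u_{n-1})\}\}$.

*Step 2:* Put
$$\begin{cases}v_n=u_n+a_nD_n+\epsilon_n,\\ w_n=u_n+b_nD_n+\rho_n,\\ z_n=(1-\lambda_n)v_n+\lambda_nTw_n+\sigma_n,\\ u_{n+1}=H_n(z_n),\end{cases}\tag{3.1}$$
where $H_n(z)=\alpha_n\bar u+(1-\alpha_n)Tz+\eta_n$.

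**Remark 3.1.** This is (1.2) with $\theta_n$ and $\phi_n$ equal to $a_n$ and $b_n$ times their upper bound. The non-inertial method is the case $a_n=b_n=0$.

Unless we say otherwise, constants, $o(1)$ terms and the meaning of "large" depend only on $g,\bar u,\beta$ and the sequences $\alpha_n,\zeta_n,\lambda_n,e_n$. In particular, they are uniform in $a_n$, $b_n$ and the perturbations.

Put $h_n=\bar u\alpha_n$ and $x_n=u_n/h_n$. With $q$ as in Lemma 2.1, fix $R\in(q/(1-q),1)$ depending only on $\lambda$. Define
$$W_n=[(1-R)h_n,(1+R)h_n],\qquad V_n=[c_0h_n,c_1h_n],$$
where $c_0=\frac12(1-R)(1-\frac32\lambda)>0$ and $c_1=\frac12(3+R)<2$.

**Theorem 3.2.** *Assume (C1)–(C5). If $n$ is large and $u_n\in W_n$, then $u_{n+1}\in W_{n+1}$, and $w_n,z_n$ lie in $V_n$ at distance $\gtrsim h_n$ from its endpoints. For any starting data, $\limsup|x_n-1|\le q/(1-q)$, and $u_n\in W_n$ from an index that does not depend on the choice of perturbations in (C5).*

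*Proof.* Let $A_n=g(1/z_n)(1-\lambda+\lambda g(1/w_n))$, reading $g(1/0)$ as $0$. Then $|A_n|\le q$. Since $v_n-u_n$ and $w_n-u_n$ are $o(h_n)$, (3.1) gives
$$z_n=\big(1-\lambda_n+\lambda_ng(1/w_n)\big)u_n+o(h_n),\tag{3.2}$$
$$x_{n+1}=1+(A_n+o(1))x_n+o(1).\tag{3.3}$$
The invariance of the intervals $W_n$ follows from (3.3) and $q(1+R)<R$. The location of $z_n$ follows from (3.2). Finally, (3.3) yields $\limsup|x_n|\le1/(1-q)$ and then $\limsup|x_n-1|\le q/(1-q)<R$, uniformly in the perturbations. ∎

List the points at which $T$ is evaluated as $t_{2n}=w_n$ and $t_{2n+1}=z_n$. We call $j$ the *stage* of $t_j$, and $Y_j=1/t_j$ its *phase*.

Fix a countable family $\mathcal B$ of bounded real sequences that contains the constant sequence $1$. An orbit is *typical* (for $\mathcal B$) if
$$\frac1M\sum_{n\le M}B_n\exp\big(i(l_1Y_{2n-1}+\dots+l_rY_{2n-r})\big)\to0\tag{3.4}$$
for all $\{B_n\}\in\mathcal B$, all $r\ge1$ and all nonzero $(l_1,\dots,l_r)\in\mathbb Z^r$. The finitely many undefined terms are omitted. Nonconstant members of $\mathcal B$ are needed only in Section 5.

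**Theorem 3.3.** *Assume (C1)–(C5), and let $A$ be a copy of $A^{(1)}$ independent of $X$. For every typical orbit, every $\{B_n\}\in\mathcal B$ and every continuous $\Psi:\mathbb R^2\to\mathbb R$,*
$$\frac1M\sum_{n\le M}B_n\big(\Psi(x_{n-1},x_n)-\mathbb E\Psi(X,1+AX)\big)\to0.$$
*In particular, $u_n/(\bar u\alpha_n)$ has distribution $\mu$.*

*Proof.* Iterating (3.3) gives, for fixed $r$,
$$x_n=1+A_{n-1}+A_{n-1}A_{n-2}+\dots+A_{n-1}\cdots A_{n-r}+O(q^r)+o(1).$$
Thus, for large $n$ and up to an error that tends to $0$ as $r\to\infty$, the value $\Psi(x_{n-1},x_n)$ is a fixed continuous periodic function of $Y_{2n-1},\dots,Y_{2n-2r-2}$. The mean of this function over the torus tends to $\mathbb E\Psi(X,1+AX)$. Approximate the function uniformly by trigonometric polynomials and apply (3.4). The last claim holds because $1+AX$ has law $\mu$. ∎

The next theorem is our main result.

**Theorem 3.4.** *Assume (C1)–(C5). There are constants $C$ and $k_0$, independent of $\mathcal B$, with the following property. Let $k\ge k_0$, let $u_{k-1}\in\mathbb R$, and let $I_0\subset W_k$ be an interval. Then the proportion of points $u_k\in I_0$ whose orbit is not typical is at most*
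$$C\Big(\frac{\alpha_k^3}{|I_0|}+\alpha_k+\sum_{n\ge k}\alpha_n^{9/8}\Big).\tag{3.5}$$

*Proof.* Let $s=u_k$ have the uniform distribution $\mathbb P$ on $I_0$. At stage $j\in\{2n,2n+1\}$, write $N=N_j=1/h_n$. Note that $N_{j+1}/N_j\to1$. Put
$$f_{2n}(t)=(1-\lambda_n)t+\lambda_nTt,\qquad f_{2n+1}(t)=(1-\alpha_n)Tt.$$
Let $\mathcal C_j$ and $d_j$ be the critical set and the distance function that Lemma 2.4 attaches to $f_j$. By Theorem 3.2, that lemma applies to every $t_j$ with $j\ge2k$. We ignore countable sets of values of $s$.

**Step 1: Pieces and their children.** Put $m_{2n}=D_n$ and $m_{2n+1}=u_n$. The pair $(t_j,m_j)$ determines the rest of the orbit.

A *piece* of stage $j$ with constant $L$ is an open interval $P\subset I_0$ with two properties. First, $t_j$ maps $P$ by a $C^2$ diffeomorphism onto an interval $I$ with $|I|\le N^{-2}$, called the *trace* of $P$. Second, $m_j=m(t_j)$ on $P$ for a $C^2$ function $m$, and
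$$|(\log p)'|\le\frac1{|I|},\qquad|m'|\le L,\qquad|m''|\le\frac L{|I|},\tag{3.6}$$
where $p$ is the conditional density of $t_j$ given $P$.

The *size* of $P$ is $\|P\|=N^3|I|\le N$, and its *weight* is $Z(P)=\mathbb P(P)/\|P\|$. The piece is *standard* if one can take $L\le2$. It is *long* if $\|P\|\ge N/2$, and *short* otherwise. By (3.6), for every Borel set $E$,
$$\mathbb P(P\cap\{t_j\in E\})\lesssim Z(P)\,N^3|E|.\tag{3.7}$$

For $\delta\in2^{\mathbb Z}$, a *band of level* $\delta$ is a component of $\{t\in I:\delta<d_j(t)<2\delta\}$. There are $O(1)$ bands of each level, and each has length at most $2\delta N^{-3}$.

*Claim 1. There are constants $C_0,C_1$ with the following property. Let $P$ be a piece with constant $L$, standard if $j$ is even, and let $J$ be a band of level $\delta$. Suppose that $\delta\ge C_0L$, or that $j=2n+1$ and $D_{n+1}$ is constant over $J$. Then $t_{j+1}=F(t_j)$ over $J$, where $F$ is monotone and, except at two points at most, is $C^2$ with*
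$$|F'|\asymp\delta,\qquad|F''|\lesssim N^3+L/|I|.\tag{3.8}$$
*The part of $P$ over $J$ splits into finitely many pieces $Q$ of stage $j+1$, called children, such that:*

(a) *$Z(Q)\lesssim Z(P)/\delta$ and $\|Q\|\lesssim\delta^2$, and only $O(1)$ of these children are short;*

(b) *$Y_j$ varies by $O(N^{-1/2})$ on $Q$;*

(c) *$Q$ has constant $C_1/\delta$ if $j$ is even, and is standard if $j$ is odd.*

To prove this, note that $N^3\lesssim\delta/|J|$. If $\delta\ge C_0L$, then also $L/|I|\lesssim\delta/|J|$.

Let $j=2n$. Then
$$F=f_j+(1-\lambda_n)(a_n-b_n)m+\text{const},\qquad m_{j+1}=t_j-b_nm(t_j)-\rho_n.$$
For $C_0$ large, Lemma 2.4 gives (3.8). As a function of $t_j$, the quantity $m_{j+1}$ has first derivative $O(1)$ and second derivative $O(1/|I|)$.

Let $j=2n+1$. Then $F=H_n+b_{n+1}D_{n+1}+\rho_{n+1}$ and $m_{j+1}=D_{n+1}$. If $\delta\ge C_0L$ with $C_0$ large, then $|m'|\le|H_n'|/2$, so $H_n-m$ is strictly monotone. Hence $J$ splits into at most three intervals, on each of which $D_{n+1}$ is constant or equals $\beta(H_n-m)$. On each of them,
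$$0\le D_{n+1}'/H_n'\le\tfrac32,\qquad1\le F'/H_n'\le\tfrac52,\qquad|F''|+|D_{n+1}''|\lesssim\delta/|J|,$$
and (3.8) holds. The same bounds hold if $D_{n+1}$ is constant over $J$.

In both cases, let $J'\subset J$ be one of the intervals of smoothness, and let $\psi$ be the inverse of $F|_{J'}$. Then $|\psi'|\asymp1/\delta$ and $|\psi''|\lesssim1/(\delta|F(J')|)$. Hence the new density, which is proportional to $(p\circ\psi)|\psi'|$, has logarithmic derivative $O(1/|F(J')|)$.

By the chain rule, the first two derivatives of $m_{j+1}$ with respect to $t_{j+1}$ are

- $O(1/\delta)$ and $O(1/(\delta|F(J')|))$ if $j$ is even;
- at most $\frac32$ in modulus and $O(1/|F(J')|)$ if $j$ is odd.

Cut $F(J')$ into $\max\{K_0,\lceil N_{j+1}^2|F(J')|\rceil\}$ equal parts, where $K_0$ is a large constant. This restores (3.6) with the constants in (c). Either there are $K_0$ parts, or all parts are long.

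On a child $Q$, the point $t_j$ varies by $\asymp N^{-3}\|Q\|/\delta$. Together with (3.7) and the bound on $|J|$, this gives (a). This variation is also $\lesssim N^{-3}\min\{\delta,N/\delta\}\le N^{-5/2}$, which gives (b).

**Step 2: Few critical values are nearly critical.** Call $z^*\in\mathcal C_{2n+1}\cap V_n$ *resonant* if, for one of the two signs,
$$d_{2n+2}\big(H_n(z^*)\pm b_{n+1}\zeta_{n+1}+\rho_{n+1}\big)\le N^{2/3}.\tag{3.9}$$

*Claim 2. There are $O(N^{2/3})$ resonant points.*

Fix the sign and the class $y_0+2\pi\mathbb Z$ of the zero $y^*$ assigned to $z^*$. By Lemma 2.4(c), the argument of $d_{2n+2}$ in (3.9) equals $\gamma_0+\gamma_1/y^*+O(N^{-3})$, where
$$\gamma_0=h_n(1+o(1)),\qquad\gamma_1=(1-\alpha_n)g(y_0)$$
do not depend on $z^*$. Admissibility gives $|\gamma_1|\asymp1$.

The point $y^*$ lies in $[N/c_1-1,N/c_0+1]$. On this interval $\gamma_0y+\gamma_1\asymp1$, because $c_1<2$ and $|\gamma_1|\le\frac12$. Therefore $\Gamma(y)=y/(\gamma_0y+\gamma_1)$ satisfies
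$$|\Gamma''(y)|=\frac{2|\gamma_0\gamma_1|}{(\gamma_0y+\gamma_1)^3}\asymp\frac1N.$$
Taking reciprocals in (3.9) shows that $\Gamma(y^*)$ is within $O(N^{-1/3})$ of one of the finitely many classes $y_1+2\pi\mathbb Z$ of zeros of $g'$. Claim 2 follows from Lemma 2.2 with $\varphi(l)=(\Gamma(y_0+2\pi l)-y_1)/(2\pi)$.

**Step 3: Good pieces.** Let $P$ have stage $2n$ or $2n+1$. Call $z^*\in\mathcal C_{2n+1}\cap V_n$ *dangerous for* $P$ if it is resonant, or if
$$|H_n(z^*)-u_n(s)|\le N^{-4/3}\quad\text{for some }s\in P.\tag{3.10}$$
A long standard piece $P$ with trace $I$ is *good* in the following cases.

- Its stage is $2n+1$, and no point dangerous for $P$ lies within $N^{-2}$ of $I$.
- Its stage is $2n$, and $D_n\equiv\zeta_n$ or $D_n\equiv-\zeta_n$ on $P$, so that $z_n=F_\pm(w_n)$ with $F_\pm=f_{2n}+\text{const}$. In addition, if $w^*\in\mathcal C_{2n}$ lies within $N^{-2}$ of $I$, then no point dangerous for $P$ lies within $N^{-2}$ of $F_\pm(w^*)$.

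On a piece of stage $2n$, the iterate $u_n$ varies by at most $N^{-2}+2\zeta_n=O(N^{-4/3})$. Every piece of stage $2n+1$ that we use lies in a piece of stage $2n$, so the same bound holds there.

*Claim 3. The traces of the long standard children of $P$ that are not good lie in a set of measure $O(N^{-4/3})$.*

Suppose first that the children have stage $2n+1$. By Lemma 2.4(c),
$$H_n(z^*)=h_n+\eta_n+(1-\alpha_n)g(y^*)z^*+O(N^{-3}).\tag{3.11}$$
So the points satisfying (3.10) for $P$ lie in $O(1)$ intervals of length $O(N^{-4/3})$. By Lemma 2.4(b) and Claim 2, only $O(N^{2/3})$ points are dangerous for $P$. Each trace in question lies within $2N^{-2}$ of one of them.

Suppose next that the children have stage $2n$, and let $Q$ be one of those in question. If $|D_n|<\zeta_n$ somewhere on $Q$, then $|w_n-\rho_n-u_{n-1}|\lesssim\zeta_n$ there. Since $u_{n-1}$ varies by $O(N^{-4/3})$ on $P$, all such traces lie in one interval of length $O(N^{-4/3})$.

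Otherwise $D_n\equiv\pm\zeta_n$ on $Q$, and there are a critical point $w^*$ and a dangerous point $z^*$ that violate the definition. Fix the sign and the classes of the zeros $y_0,y_1$ assigned to $w^*,z^*$. Then
$$z^*=\kappa w^*+\text{const}+O(N^{-2}),\qquad\kappa=1-\lambda_n+\lambda_ng(y_0),$$
where $1\lesssim\kappa\le1$. If $z^*$ is resonant, this confines $w^*$ to $O(N^{2/3})$ intervals of length $O(N^{-2})$. If $z^*$ satisfies (3.10) for $Q$, we use (3.11) to write, on $Q$,
$$H_n(z^*)-u_n=\big((1-\alpha_n)g(y_1)\kappa-1\big)w^*+\text{const}+O(N^{-2}).$$
The coefficient of $w^*$ is at most $-\frac12$, so $w^*$ is confined to an interval of length $O(N^{-4/3})$. This proves Claim 3.

Now let $P$ be standard and $\delta_0\ge\max\{2C_0,C_1\}$. The children from levels $\delta\ge\delta_0$ are standard. By Claim 1(a), the short ones have total weight $\lesssim Z(P)/\delta_0$. By Claim 3, (3.7) and (3.8), the long ones that are not good have total probability
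$$\lesssim Z(P)\sum_{\delta\in2^{\mathbb Z}}\min\{\delta,N^{5/3}/\delta\}\lesssim N^{5/6}Z(P).$$
Hence the children from levels $\delta\ge\delta_0$ satisfy
$$\sum_{Q\text{ not good}}Z(Q)\le C_2\big(\delta_0^{-1}+N^{-1/6}\big)Z(P).\tag{3.12}$$
Put $\Delta=\max\{2C_0,C_1,8C_2\}$. For $\delta_0=\Delta$ and large $N$, the right side of (3.12) is at most $Z(P)/4$.

**Step 4: The construction.** The map $s\mapsto w_k$ has at most three affine branches, with slopes in $[1,2]$. On each branch, $D_k$ is an affine function of $w_k$ with slope in $[0,1]$. So $I_0$ splits into standard pieces of stage $2k$, at most three of them short. Their total weight is
$$\lesssim\frac{\alpha_k^3}{|I_0|}+\alpha_k.\tag{3.13}$$

Some later pieces will be *marked*; the initial pieces are not. A piece that is neither marked nor good is *ordinary*. We pass from stage $j$ to stage $j+1$ by applying Claim 1 to certain bands and discarding the others, according to these rules.

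| Piece | Levels kept | Levels whose children are marked |
|---|---|---|
| ordinary | $\delta\ge\Delta$ | none |
| good | $\delta\ge N^{-1/8}$ | $\delta<N^{1/8}$ |
| marked, odd stage | $\delta\ge N^{-1/4}$ | $\delta<N^{1/4}$ |
| marked, even stage | all | none |

Marked pieces are short by Claim 1(a), so they are not good. A marked piece of odd stage is always a child of a good piece.

*Claim 4. Let $J$ be a band of level $\delta<N^{1/4}$ in a good or marked piece of stage $2n+1$. Over $J$, the term $D_{n+1}$ is constant and $d_{2n+2}(w_{n+1})\ge N^{2/3}/2$.*

The band lies within $2N^{1/4-3}$ of a point $z^*\in\mathcal C_{2n+1}\cap V_n$. If the piece is good, then $z^*$ is not dangerous for it. If the piece is marked, it comes from a band within $2N^{1/8-3}$ of a critical point $w^*$ of $F_\pm$. By Taylor's formula, its trace is within $O(N^{1/4-3})$ of $F_\pm(w^*)$. Hence $z^*$ is not dangerous for its parent.

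In both cases, Taylor's formula gives $u_{n+1}=H_n(z^*)+O(N^{-5/2})$ over $J$. Since (3.10) fails, (C3) yields
$$|u_{n+1}-u_n|\ge\tfrac12N^{-4/3}>\zeta_{n+1}/\beta.$$
Thus $D_{n+1}\equiv\pm\zeta_{n+1}$ over $J$. Since (3.9) fails, $d_{2n+2}(w_{n+1})\ge N^{2/3}-O(N^{1/2})$. This proves Claim 4.

It follows by induction that the rules are legitimate and that all unmarked pieces are standard:

- For ordinary pieces, this follows from the choice of $\Delta$.
- A good piece of even stage has constant $L=0$, so Claim 1 applies at every level. Its children from levels $\delta\ge N^{1/8}$ are standard.
- A good or marked piece of odd stage has $L\lesssim N^{1/8}$. Each of its bands satisfies $\delta\ge C_0L$ or is covered by Claim 4, and all its children are standard.
- A marked piece of even stage is standard. By Claim 4, all its bands have level $\gtrsim N^{2/3}$, so its children are standard.

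**Step 5: The discarded set.** Let $P$ be good. Follow each of its points until it is discarded or again lies in an unmarked piece. This takes at most three stages. We claim that both the probability discarded on the way and the total weight of the ordinary pieces reached are
$$\lesssim N^{-1/8}Z(P)\lesssim N^{-9/8}\,\mathbb P(P).\tag{3.14}$$
We check this using (3.7), (3.12) and Claim 1(a).

- At the first stage, the discarded probability and the weight of the ordinary children are $\lesssim N^{-1/8}Z(P)$. The marked children have total weight $\lesssim N^{1/8}Z(P)$, and also total probability $\lesssim N^{1/8}Z(P)$.
- Suppose these marked children have odd stage. The probability discarded from them and the weight of their short unmarked children are $\lesssim N^{-1/4}N^{1/8}Z(P)$. Their marked children have weight $\lesssim N^{1/4}N^{1/8}Z(P)$.
- So in either case the marked pieces of even stage have weight $\lesssim N^{3/8}Z(P)$. Nothing is discarded from them. Their short children have weight $\lesssim N^{3/8-2/3}Z(P)\le N^{-1/8}Z(P)$.
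- The long children of all these marked pieces have total probability $\lesssim N^{1/8}Z(P)$, and hence weight $\lesssim N^{-7/8}Z(P)$.

This proves (3.14). Let $Z_j$ be the total weight of the ordinary pieces of stage $j$. By (3.12) and (3.14),
$$Z_{j+1}\le\tfrac14Z_j+O(N_j^{-9/8}).\tag{3.15}$$
The probability discarded from the ordinary pieces of stage $j$ is $\lesssim\Delta Z_j$. Let $G$ be the set of points that are never discarded. Summing over $j$ gives
$$\mathbb P(I_0\setminus G)\lesssim Z_{2k}+\sum_{j\ge2k}N_j^{-9/8}.$$
By (3.13), this is bounded by (3.5). It remains to show that almost every point of $G$ is typical. From now on, constants may depend on $k$, on $I_0$ and on the data in (3.4).

**Step 6: Almost all stages are good.** Since $N_{j+1}/N_j\to1$, (3.15) gives $Z_j\lesssim N_j^{-9/8}$. The ordinary pieces of stage $j$ have probability at most $N_jZ_j\lesssim N_j^{-1/8}$, and the marked ones have probability $\lesssim N_j^{-7/8}$. By Hölder's inequality,
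$$\sum_j\frac{N_j^{-1/8}}j\le\Big(\sum_jN_j^{-9/8}\Big)^{1/9}\Big(\sum_jj^{-9/8}\Big)^{8/9}<\infty.$$
Hence, for almost every $s\in G$, the sum of $1/j$ over the stages at which the piece containing $s$ is not good is finite. By Kronecker's lemma, these stages have density zero.

**Step 7: Uniform distribution.** Fix the data in (3.4), and denote the exponential there by $\chi_n$. Let $\nu$ be the first index with $l_\nu\ne0$, put $j=j(n)=2n-\nu-1$, and set $l_{r+1}=0$.

Let $P$ be a good piece of stage $j$. By Claim 1(b), the phases in $\chi_n$ of stage less than $j$ vary by $O(N^{-1/2})$ on $P$. The two remaining phases contribute $e^{i\Phi(t_j)}$, where
$$\Phi(t)=\frac{l_\nu}{F(t)}+\frac{l_{\nu+1}}t.$$
On a band $J$ of level $\delta\ge N^{1/2}$, (3.8) gives $|\Phi'|\asymp N^2\delta$ and $|\Phi''|\lesssim N^5$. Also $p\lesssim N^2$ and $\int_I|p'|\le 1/|I|\lesssim N^2$. Integrating by parts on the at most three intervals of smoothness, we get
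$$\Big|\int_Je^{i\Phi}p\Big|\lesssim N^2\Big(\frac1{N^2\delta}+\frac{|J|N^5}{N^4\delta^2}\Big)\lesssim\frac1\delta.$$
The bands of level below $N^{1/2}$ have conditional probability $O(N^{-1/2})$. Therefore
$$|\mathbb E(\chi_n\mid P)|\lesssim N^{-1/2}.\tag{3.16}$$

Let $\mathcal F_j$ be the $\sigma$-algebra generated by the pieces of stages at most $j$. Let $\xi_n=B_n\chi_n$ on the good pieces of stage $j(n)$, and $\xi_n=0$ elsewhere. Since $j(n+1)=j(n)+2$, the variables
$$\mathbb E(\xi_n\mid\mathcal F_{j(n)+2})-\mathbb E(\xi_n\mid\mathcal F_{j(n)})$$
are bounded martingale differences. By Lemma 2.3, their averages tend to $0$ almost surely.

The second term tends to $0$ by (3.16). On $G$, the first term differs from $\xi_n$ by $O(N^{-1/2})$, by Claim 1(b). So the averages of $\xi_n$ tend to $0$ almost everywhere on $G$. By Step 6, so do the averages of $B_n\chi_n$. There are only countably many conditions (3.4), and the proof is complete. ∎

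We now return to the usual starting index $k=1$.

**Corollary 3.5.** *Assume (C1)–(C5) and $g(0)>0$. For every $u_0$, the set of initial points $u_1$ with a typical orbit has positive Lebesgue measure.*

*Proof.* We have $|Tu-g(0)u|\le\|g'\|_\infty$ and $|D_n|\le\zeta_n$. Hence $u_{n+1}$ is a positive multiple of $u_n$ plus a bounded term. So each continuous map $u_1\mapsto u_k$ is onto $\mathbb R$.

Let $\Omega=\max g-\min g$, fix a small $\tau>0$, and let $k$ be large. Choose a compact interval $S$ of initial points with $u_k(S)=E:=[h_k,(1+\tau)h_k]\subset W_k$.

The interval $w_k(S)$ contains a full oscillation of $g(1/\cdot)$. By (3.2),
$$|z_k(S)|\ge(\lambda\Omega-\tau-o(1))h_k.$$
So $z_k(S)$ also contains a full oscillation, and $|u_{k+1}(S)|\ge c_0\Omega h_k/2\ge5\tau h_k$. Therefore $u_{k+1}(S)$ contains an interval $I_0\subset W_{k+1}$ of length $\tau h_k$ at distance at least $\tau h_k$ from $E$.

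For all $u_1\in S$ with $u_{k+1}\in I_0$, the term $D_{k+1}$ takes one and the same value $\pm\zeta_{k+1}$. The rest of the orbit is then the orbit started at index $k+1$ from the pair $(h_k,u_{k+1})$. By Theorem 3.4, it is typical for $u_{k+1}$ in a subset of $I_0$ of positive measure.

Finally, $T$ is Lipschitz on $\{0\}\cup\{|u|\ge1/i\}$ for each $i$. So $\mathbb R$ is a countable union of sets on which $u_1\mapsto u_{k+1}$ is Lipschitz, and this map sends null sets to null sets. The Borel set of typical $u_1\in S$ is therefore not null. ∎

**Corollary 3.6.** *Fix $g,\beta,\alpha_n,\zeta_n,\lambda_n$ as in (C1)–(C4), and let $0\le\ell_n=o(\alpha_n)$. Replace $\eta_n$ by $\eta_n+\ell_n\omega_n$, where the $\omega_n$ are independent and uniform on $[-1,1]$.*

(i) *Suppose $\limsup\ell_n/\alpha_n^3=\infty$. Then the orbit is almost surely typical, for every $\bar u>0$, all $u_0,u_1,a_n,b_n$, and all deterministic perturbations satisfying (C5).*

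(ii) *Suppose $\ell_n=O(\alpha_n^3)$, and let $u_1$ be given. Then there are an anchor and deterministic perturbations of size $O(\alpha_n^2)$ such that, for the non-inertial method, $x_n$ converges with positive probability. On this event, $\{x_n\}$ does not have distribution $\mu$.*

*Proof.* (i) Use $e_n+\ell_n$ in (C5). Take a large $k$ with $\ell_{k-1}>0$, and condition on all $\omega_n$ with $n\ne k-1$. Then $u_{k-1}$ is fixed, and $u_k$ is uniform on an interval of length $2\ell_{k-1}$. This interval lies in $W_k$ by Theorem 3.2. So the probability of an orbit that is not typical is bounded by (3.5) with $|I_0|=2\ell_{k-1}$. This bound tends to $0$ along a subsequence.

(ii) Put $r_n=c_0^3h_n^3/(6\|g''\|_\infty)$. Since $c_0$ does not depend on $\bar u$, we can choose $\bar u$ so large that $\ell_n\le r_n/4$ for all $n$. Take $a_n=b_n=\epsilon_n=\rho_n=0$. Fix a zero $y_0$ of $g'$, and let $\Lambda=\{1/y:y\in y_0+2\pi\mathbb Z,\ y>0\}$.

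We build a noiseless reference orbit $(u_n^*,z_n^*)$. For a large $k$, choose $\eta_{k-1}$ so that $u_k^*\in\Lambda\cap W_k$, and take the earlier perturbations to be zero. For $n\ge k$, let $\sigma_n$ and $\eta_n$ round $z_n^*$ and $u_{n+1}^*$ to the nearest point of $\Lambda$. By induction and Theorem 3.2, these corrections are $O(h_n^2)$ and $u_n^*\in W_n$. Along this orbit $A_n$ is constant for $n\ge k$, so $u_n^*/h_n$ converges by (3.3).

On $\Lambda$ we have $|T'|=|g(y_0)|\le\frac12$, and on $V_n$ we have $|T''|\le\|g''\|_\infty/(c_0h_n)^3$. Hence $T$ is $\frac23$-Lipschitz within $r_n$ of $u_n^*$ and within $r_n$ of $z_n^*$. Thus, for $n\ge k$, the inequality $|u_n-u_n^*|\le r_n$ implies $|z_n-z_n^*|\le r_n$ and
$$|u_{n+1}-u_{n+1}^*|\le\tfrac23r_n+\ell_n\le\tfrac{11}{12}r_n\le r_{n+1}.\tag{3.17}$$
By continuity, $|u_k-u_k^*|\le r_k$ when $\omega_1,\dots,\omega_{k-1}$ are small enough. This event has positive probability, and on it $x_n-u_n^*/h_n\to0$. Since $\mu$ has no atoms, a convergent sequence cannot have distribution $\mu$. ∎

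In (i), the noise may vanish outside an arbitrarily sparse infinite set of steps.

## 4. EXAMPLES

**Example 4.1.** Take the data of [16, Example 4.1]:
$$Tu=\frac u2\cos\frac1u,\quad\bar u=0.1,\quad\beta=0.9,\quad\alpha_n=\frac1{n+10},\quad\zeta_n=\frac1{n^2+10},\quad\lambda_n=\frac15+\frac1{n+2}.$$
Let the perturbations all equal $1/(n^2+2)$, or all vanish, and let $a_n,b_n\in[0,1]$ be arbitrary. Conditions (C1)–(C5) hold and $g(0)=\frac12$. Hence the typical initial points have positive measure. For a start at index $k$, they fill all but a proportion $O(k^{-1/8})$ of $W_k$.

Here $q=\frac9{20}$, and
$$A=\tfrac12\cos\Theta'\,\big(\tfrac45+\tfrac1{10}\cos\Theta\big)$$
is symmetric, with support $[-q,q]$ and $\mathbb EA^2=\frac{129}{1600}$. Since $X$ and $1+AX$ have the same law,
$$\mathbb EX=1,\qquad\operatorname{Var}X=\frac{\mathbb EA^2}{1-\mathbb EA^2}=\frac{129}{1471}.$$
The support of $\mu$ contains $1/(1-q)$, and hence contains $1+[-q,q]/(1-q)$. By Lemma 2.1, it equals $[\frac2{11},\frac{20}{11}]$.

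Theorems 3.2 and 3.3 give the following for every typical orbit.

- The cluster points of $nu_n$ form exactly the interval $[\frac1{55},\frac2{11}]$.
- The averages $\frac1M\sum_{n\le M}nu_n$ converge to $\frac1{10}$.
- The error increases on a set of steps of lower density at least $\mathbb P(X<1<1+AX)=\frac14$.

The next example shows that Corollary 3.5 cannot be strengthened to almost every initial point, even without perturbations.

**Example 4.2.** Keep $T$ and $\alpha_n$. Take $\lambda_n=\frac15$, $\bar u=11/(360\pi)$, no inertia and no perturbations. Then
$$u_n^*=\frac1{18\pi(n+9)},\qquad z_n^*=\frac1{20\pi(n+9)}$$
is an exact orbit. Indeed, both cosines equal $1$, and
$$\alpha_n\bar u+(1-\alpha_n)\frac{z_n^*}2=\frac1{n+10}\Big(\frac{11}{360\pi}+\frac1{40\pi}\Big)=u_{n+1}^*.$$
Apply (3.17) with $\ell_n=0$. For all $u_1$ in a neighbourhood of $1/(180\pi)$, we obtain $u_n-u_n^*=O(n^{-3})$. So $x_n\to\frac{20}{11}$ on an open set of initial points.

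## 5. APPLICATIONS TO THE COMPARISON OF CONVERGENCE SPEEDS

Consider two runs $\{u_n'\}$ and $\{u_n\}$ of Algorithm 3.1 that satisfy (C1)–(C5) with the same $g$, $\bar u$, $\alpha_n$ and $\lambda$. Their inertial parameters and perturbations may differ. Put $x_n'=u_n'/h_n$, and let $\mathcal B'$ consist of the sequences $\{(x_n')^i\}$ for $i\ge0$.

**Theorem 5.1.** *Suppose that the first run is typical and the second is typical for $\mathcal B'$. Then $(x_n',x_n)$ has distribution $\mu\otimes\mu$, and*
$$\lim_{M\to\infty}\frac1M\#\{n\le M:|u_n|<|u_n'|\}=\frac12.$$

*Proof.* Applying Theorem 3.3 to both runs shows that the averages of $(x_n')^ix_n^{i'}$ converge to $\mathbb EX^i\,\mathbb EX^{i'}$ for all $i,i'\ge0$. Polynomials are dense in the continuous functions on a compact square, which gives the first claim. By Lemma 2.1, $\mu$ lives on $(0,\infty)$ and has no atoms. So the diagonal is null for $\mu\otimes\mu$, and each side of it has measure $\frac12$. ∎

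**Remark 5.2.** The hypotheses of Theorem 5.1 hold in the following situations.

- *Without noise.* Fix any typical first run. By Theorem 3.4, the hypotheses hold for all but the proportion (3.5) of late starts of the second run. If $g(0)>0$, they hold for a set of its initial points of positive measure, by Corollary 3.5.
- *With noise.* Give the two runs independent noise as in Corollary 3.6(i), and condition on the first run. The hypotheses then hold almost surely for any initial points, including equal ones.

In these situations neither run is asymptotically faster, and each overtakes the other infinitely often. This does not exclude an advantage during an initial stretch of steps.

## 6. CONCLUSIONS

Under (C1)–(C5), the error of the perturbed double inertial Halpern method on the mappings (1.1) is of exact order $\alpha_n$. Along typical orbits, the ratio $u_n/(\bar u\alpha_n)$ does not converge but is distributed like the perpetuity (1.3). This law involves only $g$ and $\lambda$, so it is unaffected by the clipped inertia and by the perturbations. Most late starts in the attracting range are typical. Exceptional orbits can form open sets, and $\alpha_n^3$ is the exact threshold for noise to remove them for all data.

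Our results do not decide whether a specified noiseless orbit is typical, such as the one with $u_0=2$ and $u_1=6$ in [16]. They also do not compare two noiseless runs from the same initial point. We do not know whether, without noise, almost every initial point is typical for almost every anchor.
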